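# Does Shaping Last? Overshadowing and Retention in the Unnormalised Compositional RL Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping teaches the parts of a task before the whole. Lee, Sarao Mannelli and Saxe (2024) modelled it with $K$ perceptrons blended by a learned context, and computed learning times with all weight norms held fixed. We ask whether a shaped student keeps the task when the norms are free and training continues. We study the model's high-dimensional ODEs for a positive unit context $V^*$. The initial state may be any state with non-negative overlaps and positive context weights that are not too large, a class closed under shaping.

Under the original rule the task is lost: for a non-uniform context and small learning rates, almost every such state collapses onto one primitive. Subtracting the expected reward produces a sharp threshold. As the learning rate tends to zero through positive values, primitives pre-training gives vanishing long-run error if

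$$\|V^*\|_1^2/K>4/(4+\pi^2).$$

Below this value no shaping does, and the student settles near a soft-thresholded copy of the context. In the same limit, this rule needs no shaping when $K\le3$. On some tasks with many primitives it succeeds after pre-training, while vanilla training ends near chance.

## 1. Introduction

Training does not stop when shaping ends. An animal that has assembled a complex behaviour goes on performing it, and being rewarded for it, for the rest of the experiment. A theory of shaping should therefore explain when the behaviour survives.

Lee et al. (2024) introduced a solvable model in which a student learns $K$ primitives together with a context that blends them. They derived ordinary differential equations (ODEs) for arbitrary weight norms. They then restricted each primitive and the context to a sphere, and showed that pre-training the primitives can speed up learning.

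Here we remove this restriction and follow the ODEs to long times. The learning rule contains a term that reinforces whatever the student already does. On the spheres this term is projected out, and in a single perceptron it only rescales the weights. When a context multiplies the primitives, however, it makes them compete. We determine when a composition survives that competition, and when the curriculum decides the outcome.

### Main contributions

All results concern the ODEs, positive contexts and the admissible initial states defined in Section 2.

- **The original rule unlearns compositions.** For non-uniform contexts and small learning rates, almost every student ends up using one primitive. If one primitive is strictly the most relevant, both standard curricula collapse onto it from a uniform start, at any learning rate (Theorem 1).
- **Prediction errors lead to soft thresholding.** With the expected reward subtracted and small learning rates, every student ends near a solution of one scalar equation. For $K\le3$ the teacher is the only solution (Theorem 2).
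- **Retention has a sharp threshold.** For that rule and small learning rates, pre-training yields lasting accuracy if $\|V^*\|_1^2/K>4/(4+\pi^2)$. Below this value no shaping does (Theorem 3).
- **Shaping can be necessary.** For that rule, vanilla training fails permanently on tasks with one strong primitive and many weak ones. Some of these tasks lie above the threshold (Theorem 4).

### Related Work

The **RL perceptron** is due to Patel et al. (2023), who also found that penalties can create suboptimal fixed points for a single perceptron. The closest work to ours is its compositional extension by Lee et al. (2024). Their analysis concerns learning speed, and they observe failures of vanilla training in simulations with injected noise. Patel et al. (2026) reuse the model with a normalised context to study how RL strengthens pretrained skills. We know of no earlier long-time analysis of the unnormalised compositional equations.

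**Reward-modulated Hebbian rules** carry an unsupervised bias, whose standard remedy is to subtract the mean reward (Frémaux et al., 2010; see also Loewenstein & Seung, 2006). The effect of weight constraints on Hebbian competition is also classical (Miller & MacKay, 1994). We identify when exact subtraction suffices in a compositional network.

The **implicit bias of multiplicative parametrisations** underlies our mechanism. Gradient flow conserves the imbalance between layers (Du et al., 2018), and diagonal networks favour sparse solutions to a degree set by initialisation and noise (Woodworth et al., 2020; Pesme et al., 2021). We also borrow standard ideas on replicator dynamics (Hofbauer & Sigmund, 1998), perturbed gradient systems (Benaïm, 1999) and saddle avoidance (J. D. Lee et al., 2016).

Other **permanent failures of reward learning** arise from poor base models (Barzilai et al., 2026), interference between prompts (He et al., 2026) or limited capacity (Shi et al., 2026). Our student faces one realisable task and can lose it after nearly mastering it.

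## 2. Compositional Task and Reward Signals

**Task.** We use the setup of Lee et al. (2024) with $K\ge2$. At each step $t=1,\dots,T$ of an episode, primitive $k$ receives an independent input $x_{k,t}\sim\mathcal N(0,I_N)$. The teacher and student choose

$$\tilde y^*_t=\operatorname{sign}\Big(\sum_kV^*_k\,W^*_k\cdot x_{k,t}\Big),\qquad \tilde y_t=\operatorname{sign}\Big(\sum_kV_k\,W_k\cdot x_{k,t}\Big).$$

Here $\|W_k^*\|^2=N$, and $V^*$ is a unit vector with positive entries. The reward $\mathbb I$ is one if all $T$ choices agree and zero otherwise.

The order parameters are $Q_k=\|W_k\|^2/N$ and $R_k=W_k\cdot W_k^*/N$. Define

$$D=\Big(\sum_kV_k^2Q_k\Big)^{1/2},\qquad \cos\theta=\frac1D\sum_kV_k^*V_kR_k,\qquad u_k=\frac{V_k\sqrt{Q_k}}D .$$

The generalisation error is $\tilde\epsilon_g=\theta/\pi$. The expected reward is $\tilde P^T$, where $\tilde P=1-\tilde\epsilon_g$.

The unit vector $u$ records each primitive's share in the decision. We say that the student *collapses onto primitive $k$* if $u_k\to1$. In that case $\liminf\tilde\epsilon_g\ge\arccos(V_k^*)/\pi$.

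**Learning rules.** After each episode, and with no normalisation,

$$\Delta W_k=\frac{\eta_w\,G}{T\sqrt N}\sum_t\tilde y_tV_kx_{k,t},\qquad \Delta V_k=\frac{\eta_v\,G}{TN}\sum_t\tilde y_t\frac{W_k\cdot x_{k,t}}{\sqrt N}.$$

The *reward rule* has $G=\mathbb I$, as in Lee et al. The *prediction-error rule* has $G=\mathbb I-\tilde P^T$. We call $\eta=\sqrt{\eta_w\eta_v}>0$ the learning rate.

**Curricula.** A state is *admissible* if, for every $k$,

$$V_k>0,\qquad 0\le R_k<\sqrt{Q_k},\qquad \eta_wV_k^2\le\eta_vQ_k .$$

The *naive* student has $Q_k=1$, $R_k=0$ and $V_k=1/\sqrt K$. Whenever we use it we assume $\eta_w\le K\eta_v$, so that it is admissible.

*Vanilla training* gives the naive student the compositional task at once. *Primitives pre-training* first trains each $W_k$ on its own primitive task, for equal times and with $V$ untouched.

Admissibility is preserved by training on a primitive or on any non-negative context. A statement about all admissible states therefore covers every finite shaping procedure built from such stages.

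## 3. Learning Dynamics without Normalisation

Let $z$ be the number of episodes divided by $N$. The high-dimensional dynamics are (Appendix A)

$$
\begin{aligned}
\frac{dQ_k}{dz}&=\frac{2\eta_w}{\sqrt{2\pi}}\Big(\alpha\frac{V_k^2Q_k}{D}+V_kV_k^*R_k\Big)\tilde P^{T-1}+\frac{\eta_w^2}{T}V_k^2\langle G^2\rangle,\\
\frac{dR_k}{dz}&=\frac{\eta_w}{\sqrt{2\pi}}\Big(\alpha\frac{V_k^2R_k}{D}+V_kV_k^*\Big)\tilde P^{T-1},\\
\frac{dV_k}{dz}&=\frac{\eta_v}{\sqrt{2\pi}}\Big(\alpha\frac{V_kQ_k}{D}+V_k^*R_k\Big)\tilde P^{T-1}.
\end{aligned}\tag{1}
$$

For the reward rule, $\alpha=1$ and $\langle G^2\rangle=\tilde P^T$, which gives exactly the ODEs of Lee et al. For the prediction-error rule, $\alpha=-(1-2\theta/\pi)$ and $\langle G^2\rangle=\tilde P^T(1-\tilde P^T)$.

The terms containing $\alpha$ move each $W_k$ along itself. When all $Q_k=1$ they also move $V$ along itself, so the spherical analysis does not see them.

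Unless stated otherwise, constants below depend only on $V^*$, $T$ and the stated tolerance.

### 3.1 Learning from Reward

**Theorem 1.** *Consider the reward rule and admissible initial states.*

*(a) Suppose that for every $j\ne1$ we have $V_j^*<V_1^*$, and initially $V_j\le V_1$, $R_j\le R_1$ and $Q_j\le Q_1$. Then for every $\eta$ the student collapses onto primitive 1.*

*(b) For every $\eta$ and every $k$, a non-empty open set of states collapses onto primitive $k$.*

*(c) If the entries of $V^*$ are not all equal, there is $\eta_0>0$ such that for each $\eta\le\eta_0$, Lebesgue-almost every state collapses onto some primitive.*

See Appendix C for the proof.

*Overtraining destroys the composition.* When one primitive is strictly the most relevant, part (a) covers both standard curricula. For $\eta_w\le\eta_v$ it also covers the state $V=V^*$, $Q_k=1$, $R_k=R_0$ with $R_0$ arbitrarily close to one. Even a near copy of the teacher unlearns the task. By part (b), a suitable history lets the least relevant primitive win instead.

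### 3.2 Learning from Prediction Errors

Subtracting the expected reward makes $\alpha\le0$, so a primitive with a large share now inhibits itself. Several primitives can coexist, but weak ones may still be lost.

For $0\le\lambda<\max_kV_k^*$, let $u^\lambda$ be the unit vector along the soft-thresholded context $(V^*-\lambda)_+$. Let $\theta_\lambda$ be its angle with $V^*$. We call $\lambda$ *self-consistent* if

$$\|(V^*-\lambda)_+\|=1-\frac{2\theta_\lambda}{\pi}.\tag{2}$$

The teacher corresponds to the solution $\lambda=0$. Every positive solution has $\theta_\lambda>0$.

**Theorem 2.** *Consider the prediction-error rule. Equation (2) has finitely many solutions, and for $K\le3$ its only solution is $\lambda=0$.*

*For every $\delta>0$ there is $\eta_0>0$ with the following property. For each $\eta\le\eta_0$ and each admissible initial state, some self-consistent $\lambda$ satisfies*

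$$\|u-u^\lambda\|\le\delta,\qquad|\tilde\epsilon_g-\theta_\lambda/\pi|\le\delta\qquad\text{for all large }z.$$

See Appendix D. With two or three primitives, every admissible student therefore ends with small error. With more, the curriculum may select among the solutions.

## 4. Curriculum Effects in the Long Run

### 4.1 A Threshold for Retention

Call an admissible state *$\beta$-pretrained* if all $Q_k$ are equal and, for every $k$,

$$1-R_k^2/Q_k\le\beta,\qquad \eta_wV_k^2\le\beta^2\eta_vQ_k.$$

The direction of its context is unrestricted.

**Proposition 1.** *Consider either rule. For every $\beta>0$, sufficiently long primitives pre-training makes the naive student $\beta$-pretrained. For every $\delta>0$, if $\beta$ is small enough and $\eta\le\beta$, every $\beta$-pretrained student reaches $\tilde\epsilon_g\le\delta$ at some time.*

Whether this accuracy lasts depends on the evenness of the context. Define

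$$\Gamma=\frac{\|V^*\|_1^2}{K},\qquad\Gamma_c=\frac4{4+\pi^2}\approx0.288 .$$

**Theorem 3.** *Consider the prediction-error rule.*

*(a) If $\Gamma<\Gamma_c$, then (2) has a positive solution. Let $\theta_*>0$ be the least value of $\theta_\lambda$ over positive solutions. For every $\delta>0$ there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and every admissible initial state,*

$$\liminf_{z\to\infty}\tilde\epsilon_g\ge\theta_*/\pi-\delta .$$

*(b) If $\Gamma>\Gamma_c$, there are $C,\beta_0>0$ such that, for $\eta\le\beta\le\beta_0$ and every $\beta$-pretrained initial state,*

$$\limsup_{z\to\infty}\tilde\epsilon_g\le C\sqrt\beta .$$

The proofs are in Appendices D and E.

*Origin of the constant.* Sampling noise keeps the error positive, and this keeps the weights growing. To preserve their shares, all primitives must grow at the same exponential rate.

Near the teacher, the vector of growth rates has a component $2\theta/\pi$ along $V^*$ and at most $\theta$ across it, to leading order. It is thus confined to a cone of half-angle $\arctan(\pi/2)$ around $V^*$. That cone contains $(1,\dots,1)$ exactly when $\Gamma\ge\Gamma_c$.

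*Examples.* For every $K\ge4$, contexts close enough to a coordinate vector have $\Gamma<\Gamma_c$. The bound $K\le3$ in Theorem 2 is therefore sharp. The context $V_k^*\propto1/k$ can be retained with 30 primitives ($\Gamma\approx0.33$), but not with 50 ($\Gamma\approx0.25$).

### 4.2 Tasks that Need Shaping

**Theorem 4.** *Consider the prediction-error rule. For every $c_1\in(0,1)$ there is $\delta>0$, depending only on $c_1$, with the following property. If $V_1^*=c_1$ and $V_j^*\le\delta$ for all $j\ge2$, then vanilla training collapses onto primitive 1 for every $T$ and every $\eta\le1$.*

See Appendix F. If the weak entries are equal, then $\Gamma\to1-c_1^2$ as $K\to\infty$. For $c_1\le0.84$ and large $K$, Theorems 3(b) and 4 therefore apply to the same task.

For instance, take $c_1=0.1$ and $K$ large. Vanilla training has long-run error at least $0.468$, where chance is $0.5$. The same naive student, with the same rule and the same small learning rate, keeps an error close to zero if it is first pre-trained for long enough.

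## 5. Does shaping last?

In the model the answer depends on the reward signal and on the task. For admissible states and small learning rates, we have the following cases.

| Rule and context | Long-run outcome |
|---|---|
| Reward, $V^*$ non-uniform | Almost every student keeps one primitive |
| Prediction error, only $\lambda=0$ solves (2) | Every student learns the task |
| Prediction error, $\Gamma>\Gamma_c$ | Pre-training lasts; vanilla training can fail |
| Prediction error, $\Gamma<\Gamma_c$ | Pre-training succeeds temporarily; no shaping lasts |

The loss of weak primitives resembles overshadowing, in which a salient cue suppresses learning about the cues that accompany it (Pavlov, 1927). The context acts like learned attention in the theory of Mackintosh (1975). Shaped behaviour can also deteriorate under continued reinforcement (Breland & Breland, 1961). That observation was attributed to instinct, whereas deterioration in the model needs no innate preference.

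These are analogies, but they suggest a test. Tasks whose cues are about equally informative should withstand overtraining better than tasks with a few dominant cues.

## 6. Discussion

Once the norms are free, acquiring a composition and retaining it become different problems. Under the prediction-error rule, retention at small learning rates is decided by the $\ell_1$ norm of the context, except at $\Gamma=\Gamma_c$, which we leave open.

Our theorems concern the ODEs, so $N\to\infty$ is taken before $z\to\infty$. They assume independent isotropic inputs and an exact baseline. They apply to the Hebbian proxy for policy gradient that defines the model. For exact REINFORCE, a baseline would not change the mean update. We also have not settled Theorem 1(c) for large learning rates or uniform contexts.

Finite-size lifetimes and correlated primitives are natural next questions.

## Impact Statement

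This is a mathematical study of an idealised learner. Its suggestions about animal training have not been tested experimentally.

## References

- Barzilai, D., Wolf, Y., Basri, R. (2026). When are compositional problems learnable from verifiable rewards? arXiv:2602.07992.
- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Breland, K., Breland, M. (1961). The misbehavior of organisms. *American Psychologist* 16.
- Du, S., Hu, W., Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Frémaux, N., Sprekeler, H., Gerstner, W. (2010). Functional requirements for reward-modulated spike-timing-dependent plasticity. *J. Neurosci.* 30.
- He, Y., Li, K., Li, Q., Jiang, L. (2026). Solvable yet lost: a sharp theory of learning from binary rewards. arXiv:2612.42525.
- Hofbauer, J., Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge.
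- Lee, J. D., Simchowitz, M., Jordan, M., Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Lee, J. H., Sarao Mannelli, S., Saxe, A. (2024). Why do animals need shaping? A theory of task composition and curriculum learning. *ICML*.
- Loewenstein, Y., Seung, H. S. (2006). Operant matching is a generic outcome of synaptic plasticity based on the covariance between reward and neural activity. *PNAS* 103.
- Mackintosh, N. (1975). A theory of attention. *Psychological Review* 82.
- Miller, K., MacKay, D. (1994). The role of constraints in Hebbian learning. *Neural Computation* 6.
- Patel, N., Lee, S., Sarao Mannelli, S., Goldt, S., Saxe, A. (2023). The RL perceptron. arXiv:2306.10404.
- Patel, N., Lee, J. H., Confavreux, B., Saxe, A. (2026). An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276.
- Pavlov, I. (1927). *Conditioned Reflexes*. Oxford.
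- Pesme, S., Pillaud-Vivien, L., Flammarion, N. (2021). Implicit bias of SGD for diagonal linear networks. *NeurIPS*.
- Shi, D., et al. (2026). Self-confirming superposition traps in reinforcement learning. arXiv:2609.32966.
- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Smith, H. (1995). *Monotone Dynamical Systems*. AMS.
- Woodworth, B., et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.

## Appendix A. Derivation and Rescaling of the ODEs

**Averages.** Let $\hat U$ and $U^*$ be the unit vectors in $\mathbb R^{KN}$ along $(V_kW_k)_k$ and $(V_k^*W_k^*)_k$. For the concatenated input $x_t$ we have $\langle\tilde y_tx_t\rangle=\sqrt{2/\pi}\,\hat U$, and likewise for the teacher. Following Lee et al., we use $\tilde y_t\mathbf 1\{\tilde y_t=\tilde y_t^*\}=(\tilde y_t+\tilde y_t^*)/2$ and the independence of the steps to obtain

$$\langle(\mathbb I-b)\tilde y_tx_t\rangle=\frac{\tilde P^{T-1}}{\sqrt{2\pi}}(U^*+\hat U)-\frac{2b}{\sqrt{2\pi}}\hat U .$$

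Taking $b=0$ or $b=\tilde P^T$ gives the drift in (1). The remaining term is the squared update, since $\|\sum_t\tilde y_tx_{k,t}\|^2/N\to T$.

**Rescaling.** Put $c=V^*$, $v_k=\sqrt{\eta_w/\eta_v}\,V_k$ and $d=(\sum_k v_k^2Q_k)^{1/2}$. Primes denote derivatives in the time $s$ defined by $ds=\eta\tilde P^{T-1}dz/\sqrt{2\pi}$. Admissible states have $\tilde P\ge1/2$, so $s\to\infty$ exactly when $z\to\infty$. System (1) becomes

$$v_k'=c_kR_k+\frac{\alpha Q_kv_k}d,\qquad R_k'=c_kv_k+\frac{\alpha v_k^2R_k}d,\qquad Q_k'=2v_kv_k'+2\omega v_k^2.\tag{3}$$

With $\bar\omega=\sqrt{\pi/2}\,\eta$, the reward rule has $\omega=\bar\omega\tilde P/T$. The prediction-error rule has $\omega=\bar\omega\tilde P(1-\tilde P^T)/T$. The system is invariant under $(v,R,Q)\mapsto(tv,tR,t^2Q)$ for $t>0$.

**Useful identities.** Define

$$a_k=\sqrt{Q_k},\quad r_k=\frac{v_k}{a_k},\quad\rho_k=\frac{R_k}{a_k},\quad\phi_k=1-\rho_k^2,\quad\Delta_k=Q_k-v_k^2,$$

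$$\Sigma=\sum_kv_k^2,\qquad h_k=c_k\rho_k+\alpha u_k,\qquad m=\cos\theta+\alpha .$$

Then $u_k=v_ka_k/d$ and $\cos\theta=\sum_k c_k\rho_ku_k$. Admissibility means $0<r_k\le1$ and $0\le\rho_k<1$. Differentiation gives

$$v_k'=a_kh_k,\qquad a_k'=v_kh_k+\omega r_kv_k,\qquad\Delta_k'=2\omega v_k^2,\qquad\Sigma'=2md,\tag{4}$$

$$r_k'=(1-r_k^2)h_k-\omega r_k^3,\qquad\rho_k'=r_k(c_k\phi_k-\omega r_k\rho_k).\tag{5}$$

Expansion and Cauchy–Schwarz give

$$u\cdot h=m,\qquad\|h\|^2\le\sin^2\theta+m^2,\qquad\sin^2\theta\ge\sum_kc_k^2\phi_k,\qquad d\ge\frac\Sigma{\sqrt K}.\tag{6}$$

For the reward rule, $1\le m\le2$. For the prediction-error rule, $m=\cos\theta-1+2\theta/\pi$ is strictly concave on $[0,\pi/2]$ and vanishes at both ends. For this rule,

$$0\le m\le\frac2\pi\sin\theta,\qquad\frac{\bar\omega\theta}{2\pi T}\le\omega\le\frac{\bar\omega\theta}\pi.\tag{7}$$

The upper bound on $m$ follows by integrating $\frac2\pi(1-\cos\theta)\le\sin\theta$. The bounds on $\omega$ use $1-\tilde P\le1-\tilde P^T\le T(1-\tilde P)$.

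**Admissibility.** We use the comparison principle for cooperative systems (Smith, 1995). It says that if a smooth, possibly time-dependent vector field has non-negative off-diagonal derivatives on the positive orthant, then subsolutions and supersolutions that start ordered remain ordered.

Along a solution, the equations for $(v_k,R_k)$ can be read as a linear cooperative system. This preserves $v_k>0$ and $R_k\ge0$. Moreover $\Delta_k$ is non-decreasing, and

$$(Q_k-R_k^2)'=\frac{2\alpha v_k^2}d(Q_k-R_k^2)+2\omega v_k^2 .$$

On bounded time intervals, $\log a_k$ is bounded by (4), and $d\ge\Sigma(0)/\sqrt K$. Hence solutions exist for all time and remain admissible. This argument allows zero entries in $c$.

## Appendix B. Reduction to a Replicator Equation

This appendix applies to both rules. Constants $C$ and those in $O(\cdot)$ depend only on $c$ and $T$.

**Lemma 1.** *For small enough $\eta>0$, every admissible solution has $\int_0^\infty m\,ds=\infty$. For all large $s$ it satisfies $\phi_k\le C\eta$ and $\Delta_k\le C\eta\Sigma$.*

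*Proof.* By (5), $\rho_k$ increases whenever it is below a positive constant, so $\inf_{s\ge1}\rho_k>0$.

We first note that

$$\sup_s a_k<\infty\quad\Longrightarrow\quad\inf_sr_k>0.\tag{8}$$

Indeed, $u_k=r_kQ_k/d$ is then at most a fixed multiple of $r_k$. By (5), $r_k'>0$ whenever $s\ge1$ and $r_k$ is small enough.

If $\int r_k\,ds$ were finite, then $|(\log a_k)'|\le Cr_k$ would bound $a_k$, contradicting (8). Thus $\int r_k\,ds=\infty$. Since

$$\phi_k'=-2r_k\rho_k(c_k\phi_k-\omega r_k\rho_k),\tag{9}$$

we obtain

$$\phi_k(s)\le\max\{\phi_k(0),\bar\omega/c_k\},\qquad\limsup_s\phi_k\le\bar\omega/c_k.\tag{10}$$

Once all $\phi_k\le3/4$, we have $\cos\theta\ge\min_kc_k/2$. In this range $m\ge\theta/C$ and $\omega\le C\eta m$. Then (4) and (6) give

$$0\le\Delta_k'\le C\eta\,\Sigma'.\tag{11}$$

Suppose $\int m\,ds<\infty$, which is possible only for the prediction-error rule. Then $\theta$, $\|h\|$ and $\omega$ are integrable. Hence $a_k$ is bounded, and $r_k$ is bounded below by (8).

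Equations (6), (7) and (9) now give $\phi_k'\ge-2\phi_k+b\sqrt{\phi_k}$ for large $s$, with some $b>0$. As $\phi_k>0$, it is bounded away from zero. So is $\theta$, which contradicts its integrability.

Therefore $\int m\,ds=\infty$, and $\Sigma'\ge2m\Sigma/\sqrt K$ gives $\Sigma\to\infty$. Integrating (11) finishes the proof. ∎

**The reduced equation.** Let $X_k=(v_k+a_k)^2/4$ and $p=X/\sum_kX_k$. By (4),

$$(\log X_k)'=2h_k+\frac{2\omega r_k^2}{1+r_k}.\tag{12}$$

Both $X_k$ and $v_ka_k$ lie between $v_k^2$ and $v_k^2+\Delta_k$. Write $\hat p=p/\|p\|$ and $\theta_p=\arccos(c\cdot\hat p)$. By Lemma 1, for large $s$,

$$u=\hat p+O(\eta),\qquad\theta=\theta_p+O(\sqrt\eta),\qquad\Big(\frac{v_k}{\sqrt\Sigma},\frac{R_k}{\sqrt\Sigma},\frac{Q_k}\Sigma\Big)=(\sqrt{p_k},\sqrt{p_k},p_k)+O(\sqrt\eta).\tag{13}$$

With $f(p)=c+\alpha(\theta_p)\hat p$, equation (12) becomes

$$p_k'=2p_k\big(f_k+\xi_k-p\cdot(f+\xi)\big),\qquad\|\xi(s)\|_\infty\le C\sqrt\eta.\tag{14}$$

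A *rest point* is a point of the simplex at which $f_k$ takes a common value $\lambda$ on the support $\mathcal S$. It is *saturated* if also $f_k\le\lambda$ off the support.

**Lemma 2.** *There are finitely many rest points. For every $\delta>0$ and all small enough $\eta>0$, every admissible solution eventually keeps $p$ within distance $\delta$ of a single saturated rest point.*

*Proof. Finiteness.* Fix $\mathcal S$. For the reward rule, $\hat p_k=\lambda-c_k$ on $\mathcal S$, and $\|\hat p\|=1$ leaves at most two values of $\lambda$.

For the prediction-error rule, write $\theta=\theta_p$, $A=1-2\theta/\pi>0$, $\sigma=\sum_{k\in\mathcal S}c_k$ and $b=\sum_{k\in\mathcal S}c_k^2$. Computing $c\cdot f$ and $\|f\|^2$ over $\mathcal S$ gives

$$\lambda\sigma=b-A\cos\theta,\qquad|\mathcal S|\lambda^2=b-2A\cos\theta+A^2 .$$

Hence $|\mathcal S|(b-A\cos\theta)^2=\sigma^2(b-2A\cos\theta+A^2)$. Both sides extend to entire functions of $\theta$. They are different functions, because along $\theta\in\pi/2+\pi\mathbb Z$ only the right side is unbounded. So there are finitely many solutions in $[0,\pi/2]$, and each determines $\lambda$ and $\hat p$.

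*A potential.* On the simplex $\cos\theta_p\ge\min_k c_k$, so

$$F(p)=\log\|p\|-\int_0^{\theta_p}\frac{\sin t}{m(t)}\,dt$$

is continuous. Where $m(\theta_p)>0$, differentiation gives $\nabla F=f/(m\|p\|)$. The only possible exception is $\hat p=c$ under the prediction-error rule, which is a rest point. Away from rest points, therefore,

$$F'=\frac2{m\|p\|}\big(\operatorname{Var}_pf+\operatorname{Cov}_p(f,\xi)\big),$$

where the moments use the weights $p_k$. Consequently $F'\ge\frac12\operatorname{Var}_pf$ whenever $\operatorname{Var}_pf>4\|\xi\|_\infty^2$.

*Trapping.* Shrink $\delta$ so that the closed $\delta$-balls around rest points are disjoint. The speed of $p$ is bounded. For small $\eta$, each passage across a shell from radius $\delta/2$ to radius $\delta$ therefore raises $F$ by at least some $\kappa>0$ independent of $\eta$.

Choose $\delta'<\delta/2$ so that the set $E$ of values of $F$ on the closed $\delta'$-balls has measure at most $\kappa/2$. For small $\eta$, $F'$ is bounded below by a positive constant outside these balls. This has two consequences. First, $p$ visits the $\delta'$-balls at arbitrarily late times. Second, $F$ takes each value outside $E$ at most once.

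Each shell passage uses up a set of such values of measure at least $\kappa/2$. Since $F$ is bounded, there are finitely many passages, and $p$ eventually stays in one $\delta$-ball.

If its centre were not saturated, then for small $\delta$ and $\eta$ some $\log p_k$ would grow linearly by (14). This is impossible. ∎

## Appendix C. Collapse under the Reward Rule

**Proof of Theorem 1(a).** Regard $d$ and $\omega$ as given functions of time. With $\alpha=1$, system (3) is cooperative in $(v_k,R_k,Q_k)$ and increasing in $c_k$. The initial ordering therefore persists. It follows that $h_1\ge u_1\ge1/\sqrt K$, and (5) keeps $r_1$ bounded away from zero.

Fix $j\ne1$. For $s>0$ put $\gamma=\max\{v_j/v_1,R_j/R_1,a_j/a_1\}\le1$. Each primitive satisfies

$$(\log v)'=\frac{cR}v+\frac Qd,\qquad(\log R)'=\frac{cv}R+\frac{v^2}d,\qquad(\log a)'=cr\rho+\frac{v^2}d+\omega r^2 .$$

Write $g=c_1-c_j>0$. When one of the three ratios attains the maximum, its logarithmic derivative is at most, respectively,

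$$-\frac{g\rho_1+(1-\gamma^2)u_1}{r_1},\qquad-r_1\Big(\frac g{\rho_1}+(1-\gamma^2)u_1\Big),\qquad-r_1\big(g\rho_1+(1-\gamma^2)u_1\big).$$

Since $r_1,\rho_1\le1$, the last expression bounds $(\log\gamma)'$ almost everywhere. Thus $\gamma$ drops below one and then decays exponentially. Finally $u_j\le\gamma^2\to0$. ∎

**Proof of Theorem 1(b).** Put $\gamma=\max_{j\ne k}\max\{v_j/v_k,a_j/a_k\}$. Then

$$0\le h_j\le c_j+\gamma^2,\qquad h_k\ge u_k\ge(1+K\gamma^4)^{-1/2}.$$

As all $c_j<1$, there are $\gamma_0,b>0$ such that $h_k-h_j\ge b$ whenever $\gamma\le\gamma_0$.

If $v_j/v_k$ attains the maximum, then $r_j\ge r_k$, so $(\log v_j)'\le h_j/r_k$. If $a_j/a_k$ attains it, then $r_j\le r_k$, so $(\log a_j)'\le r_kh_j+\omega r_k^2$. In both cases $(\log\gamma)'\le-br_k$.

The set $\{\gamma<\gamma_0\}$ is thus invariant. Along a solution in it, $r_k$ is bounded away from zero by (5), so $\gamma\to0$. ∎

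**Proof of Theorem 1(c).** By Lemma 2 and (13), each solution ends near a rest point. If that point is a vertex, and $\delta$ and $\eta$ are small, the solution enters the invariant set of part (b). It remains to show that only a null set of solutions ends near any other rest point $p^*$.

The normalised state $Y=(v/\sqrt\Sigma,R/\sqrt\Sigma,Q/\Sigma)$ satisfies an autonomous ODE with parameter $\eta$. We have $\theta_{p^*}>0$, since $\hat p^*=c$ would make $f=2c$ uniform. The ODE is therefore smooth near $Y^*=(\sqrt{p^*},\sqrt{p^*},p^*)$.

At $\eta=0$, the states with $R_k=v_k$, $Q_k=v_k^2$ and the same support as $p^*$ form an invariant manifold. On it the flow is (14) with $\xi=0$. Its linearisation at $p=p^*$ is

$$\frac2{\|p\|}\big(\operatorname{diag}p-pp^\top\big)\big(I-\hat p\hat p^\top\big).$$

Both factors define positive definite forms on the tangent space of the face, and the first annihilates its normal $(1,\dots,1)$. Hence $Y^*$ has a positive eigenvalue.

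Append the equation $\eta'=0$, and apply the centre-stable manifold theorem to the time-one map (Shub, 1987, Theorem III.7). It states that points whose forward orbits stay close enough to a fixed point of a smooth local diffeomorphism lie on a $C^1$ graph over the centre-stable subspace, with values in the unstable subspace.

Here the unstable subspace is non-trivial and lies in $\{\eta=0\}$. By Fubini's theorem, the graph meets each slice of fixed $\eta$ in a null set. The states whose normalisation lies in that set are null, and so are their preimages under the flow at integer times.

Choose $\delta$ and $\eta_0$ so that (13) places the solutions ending near $p^*$ in this neighbourhood. Taking the union over the finitely many $p^*$ completes the proof. ∎

## Appendix D. Endpoints under the Prediction-Error Rule

**Proof of Theorem 2.** At a saturated rest point,

$$(1-2\theta_p/\pi)\,\hat p=(c-\lambda)_+,\qquad\lambda\|\hat p\|_1=\hat p\cdot f=m\ge0 .$$

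So $\lambda$ is self-consistent and $\hat p=u^\lambda$. Conversely, each self-consistent $\lambda$ gives a saturated rest point with common value $\lambda$. Finiteness and the long-time statement now follow from Lemma 2 and (13).

If $\lambda>0$, then $f_k=\min(c_k,\lambda)$ and $m\ge\lambda>0$. By (7),

$$\Big(1+\frac{\pi^2}4\Big)m^2\le\sin^2\theta_p+m^2=\|f\|^2\le K\lambda^2\le Km^2 .$$

Hence $K\ge4$. ∎

**Proof of Theorem 3(a).** By Theorem 2, it suffices to exclude $\lambda=0$ for small $\delta$ and small $\eta\le\delta$. Suppose that $\|u-c\|\le\delta$ and $\theta\le\pi\delta$ for $s\ge s_0$. Put

$$H=\int_{s_0}^sh\,ds',\qquad\Theta=\int_{s_0}^s\theta\,ds'.$$

Lemma 1 and (7) give $\Theta\to\infty$.

By (13), every ratio $X_k/X_1$ stays bounded above and away from zero. Equations (12) and (7) therefore give $H_k=H_1+O(\eta\Theta)+o(\Theta)$ for all $k$. On the other hand, (6) and (7) give

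$$c\cdot h=m+(c-u)\cdot h=\Big(\frac2\pi+O(\delta)\Big)\theta,\qquad\|h\|\le\theta\sqrt{1+\frac4{\pi^2}} .$$

Integrating and dividing by $\Theta$, we find

$$\frac{H_1}\Theta\|c\|_1=\frac2\pi+O(\delta)+o(1),\qquad\frac{H_1}\Theta\sqrt K\le\sqrt{1+\frac4{\pi^2}}+O(\delta)+o(1).$$

Thus $\Gamma\ge\Gamma_c-O(\delta)$, which is false for small $\delta$. Every solution therefore ends near a positive self-consistent $\lambda$, and in particular one exists. ∎

## Appendix E. Dynamics after Primitives Pre-training

### E.1 Proof of Proposition 1

**Primitive learning.** One primitive follows (1) with $K=1$ and $V=V^*=1$ frozen. Rescaling time with $\eta_w$ in place of $\eta$ gives

$$a'=m+\frac\omega a,\qquad\rho'=\frac1a\Big(\phi-\frac{\omega\rho}a\Big).$$

So $a$ is non-decreasing and $0\le\rho<1$ persists, which preserves admissibility. Also $\inf_{s\ge1}\rho>0$.

For the reward rule, $a'\ge1$. For the prediction-error rule, suppose that $a$ is bounded. Then $\phi'\ge-b_1\phi+b_2\sqrt\phi$ for $s\ge1$, with $b_1,b_2>0$. Hence $\phi$, $\omega$ and $a'$ are bounded away from zero, a contradiction.

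Thus $a\to\infty$ under either rule. It grows at most linearly, so $\int ds/a=\infty$, and the equation for $\rho$ gives $\phi\to0$. Equal training times give equal $Q_k$, which proves the first claim.

**Estimates for the compositional phase.** Start from a $\beta$-pretrained state with $\eta\le\beta$ and $\beta$ small. By scale invariance we may take $Q_k(0)=1$ and $v_k(0)\le\beta$. Equations (10) and (11) give, at all times,

$$\phi_k=O(\beta),\qquad\Delta_k=1+O(\beta(1+d)).$$

Let $\psi$ be the angle between $u$ and $c$. Let $M$ be the diagonal matrix with entries $M_k=v_k^2+Q_k=(\Delta_k^2+4d^2u_k^2)^{1/2}$. Then

$$\theta=\psi+O(\sqrt\beta),\qquad h=c+\alpha(\psi)u+O(\sqrt\beta),\qquad M_k=\sqrt{1+4d^2u_k^2}+O(\beta(1+d)).\tag{15}$$

From $(v_ka_k)'=M_kh_k+\omega r_k^2v_ka_k$ we obtain

$$d'=u\cdot Mh+O(\beta d),\qquad u'=\frac{Mh-(u\cdot Mh)u}d+O(\beta).\tag{16}$$

**Acquisition.** Fix a small $\delta'>0$. As long as $d\le\sqrt\beta$ and $\psi\ge\delta'$, we have $M=I+O(\beta)$. For small $\beta$ this gives

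$$(\cos\psi)'=\frac{\sin^2\psi+O(\sqrt\beta)}d\ge\frac{\sin^2\delta'}{2d},\qquad(\log d)'\le\frac Cd .$$

During this phase, therefore, $d\le\sqrt K\beta\exp(2C/\sin^2\delta')$. For small $\beta$ this is strictly below $\sqrt\beta$. So $\psi$ reaches $\delta'$ in finite time, and (15) proves the second claim. ∎

### E.2 Proof of Theorem 3(b)

We continue the same solution in a region $\psi\le\delta_0$, where $\delta_0$ is small enough that $u_k\ge c_k/2$.

**A Lyapunov function.** By (15), the weights $w_k=(1+d)/M_k$ lie in $[1/C,C]$. Equations (4) and (16) give $w_k'=O(\psi+\sqrt\beta)$. Define

$$L=\min_t\sum_kw_k(u_k-tc_k)^2,\qquad\text{so that}\quad\psi^2/C\le L\le C\psi^2 .$$

Put $\zeta=u-c$ and $n_k=w_kc_k/\sum_jw_jc_j^2$. The minimising residual is $q=\zeta-(n\cdot\zeta)c$, and it satisfies $\sum_kw_kq_ku_k=L$. Differentiating with (16) gives

$$\frac d{1+d}\,\frac{L'}2=q\cdot h+O(\psi^3+\psi\sqrt\beta).$$

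We have $h=-\zeta+\frac2\pi\psi c+O(\psi^2+\sqrt\beta)$, with $\|\zeta\|=\psi+O(\psi^3)$ and $c\cdot\zeta=O(\psi^2)$. Therefore

$$\frac d{1+d}\,\frac{L'}2\le-\Big(1-\frac2\pi\|n-c\|\Big)\psi^2+O(\psi^3+\psi\sqrt\beta).\tag{17}$$

**A bound uniform in $d$.** Let $g_k=\sqrt{1+4d^2c_k^2}$ and $\nu_k=c_k/g_k$. By (15), $n=\nu/(c\cdot\nu)+O(\psi+\beta)$.

Both $\nu_k$ and $g_k$ increase with $c_k$. They are thus non-negatively correlated under the weights $\nu_k/\|\nu\|_1$, by Chebyshev's sum inequality. This gives

$$c\cdot\nu=\sum_k\nu_k^2g_k\ge\frac{\|\nu\|^2\|c\|_1}{\|\nu\|_1}\ge\|\nu\|\sqrt\Gamma .$$

Since $n\cdot c=1$, it follows that

$$\|n-c\|^2=\|n\|^2-1\le\frac1\Gamma-1+O(\psi+\beta).$$

**Conclusion.** The hypothesis $\Gamma>\Gamma_c$ says that $1/\Gamma-1<\pi^2/4$. For small $\delta_0$ and $\beta$, inequality (17) then gives

$$L'\le-\psi^2/C\qquad\text{whenever }C\sqrt\beta\le\psi\le\delta_0 .$$

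Choose $\delta'$ in Appendix E.1 to be a small enough multiple of $\delta_0$. Since $L$ is comparable to $\psi^2$, the solution cannot return to $\psi=\delta_0$ after reaching $\psi\le\delta'$. Eventually it satisfies $L\le C\beta$ for all later times. By (15), $\limsup\theta\le C\sqrt\beta$. ∎

## Appendix F. Failure of Vanilla Training

**Proof of Theorem 4.** Here all constants depend only on $c_1$. Initially $Q_k=1$, $R_k=0$ and $v_k=v_0\le1$.

We have $-\alpha=A(\cos\theta)$, where $A(t)=\frac2\pi\arcsin t$ is convex and satisfies $A(t)<t$ on $(0,1)$. Choose $t_1\in(c_1,1)$ with $\mu:=c_1-A(t_1)>0$. Put $\kappa=A(t_1)/t_1<1$, and require $\delta\le\mu/2$.

*Weak primitives.* Since $\alpha\le0$, comparison in (3) gives $v_j\le v_0\cosh(c_js)$ and $R_j\le v_0\sinh(c_js)$. Using $\sinh x\le x\cosh x$, we get

$$J:=\sum_{j\ge2}c_jv_jR_j\le v_0^2\,s\cosh(\mu s).$$

Define $B=\max\{J/d,\;JQ_1/d^2\}$. Then $\cos\theta=(c_1v_1R_1+J)/d\le c_1+B$.

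*A bound for early times.* Since $\Sigma\ge Kv_0^2$ and $\Delta_k\ge1-v_0^2$,

$$d^2\ge\Sigma^2/K+(1-v_0^2)\Sigma\ge Kv_0^2 .$$

For $\eta\le1$ we also have $(\log Q_1)'\le2+2\bar\omega\le5$. Hence

$$B(s)\le\frac{s\cosh(\mu s)\,e^{5s}}{\sqrt K}.\tag{18}$$

*A bound for late times.* Consider the maximal initial interval on which $\cos\theta\le t_1$ and $\int_0^sB\le1$. On it $-\alpha\le\kappa\cos\theta\le A(t_1)$. Then (3) gives

$$R_1'\ge\mu v_1,\qquad v_1'\ge(1-\kappa u_1^2)c_1R_1-Bv_1\ge\mu R_1-Bv_1 .$$

Multiply $v_1$ and $R_1$ by $\exp\int_0^sB$ and compare with the linear system of rate $\mu$. This yields $v_1\ge e^{-1}v_0\cosh(\mu s)$. Since $d\ge v_1a_1\ge v_1^2$, we have $B\le J/v_1^2$, so

$$B(s)\le\frac{e^2s}{\cosh(\mu s)}.\tag{19}$$

*Conclusion.* As $K\to\infty$, the minimum of the bounds (18) and (19) tends to zero both uniformly and in $L^1(0,\infty)$. We have $K\ge(1-c_1^2)/\delta^2$. For small $\delta$ it follows that $B\le(t_1-c_1)/2$ and $\int B\le1/2$ throughout the interval. Neither defining inequality can become an equality, so the interval is $[0,\infty)$.

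Thus $d$ grows at least like $e^{2\mu s}$. For $j\ge2$, the bound on $v_j$ and the equation $\Delta_j'=2\omega v_j^2$ show that $v_ja_j$ grows at most like $e^{2\delta s}$. Hence $u_j\to0$, and the student collapses onto primitive 1. ∎
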